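\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}^*_f(l,d,\epsilon)}
\newcommand{\gap}{\Delta_{\mathrm{VLF}}}
\begin{document}

\title{\LARGE A Short Proof of the $O(1/L)$ Achievability Bound for\\ Variable-Length Feedback Codes under a Strict Delay Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider variable-length feedback (VLF) codes that decode periodically and must stop by time $L$, on a discrete memoryless channel (DMC) of capacity $C>0$. Kim, Sung, and Le-Ngoc showed that, for a fixed decoding period and a fixed error probability $0<\epsilon<1$, the best average transmission rate (ATR) is at least $C-O(1/L)$. We prove this in a few lines from Markov's inequality and the law of large numbers. The proof applies the early-termination device of Polyanskiy, Poor, and Verd\'u to a block code, and it shows more: the best ATR exceeds $C$ for all large $L$. A separate argument, which uses no limit theorem, gives an explicit $O(1/L)$ bound at every length. We also show that the finite-length bound behind the original proof is false for some channels, and we prove a corrected form.
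\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{t} a fixed small error probability, block codes of length $L$ typically fall short of capacity by a term of order $L^{-1/2}$~\cite{PPV10}. Polyanskiy \textit{et al.}~\cite{PPV11} showed that this loss disappears when the receiver may stop the transmission and only the average length is constrained.

Kim \textit{et al.}~\cite{KSL} asked what remains of this gain if decoding is attempted once every $d$ symbols and must end by time $L$. Their main result \cite[Th.~2]{KSL} is that, for fixed $d$ and a fixed error probability, the maximum ATR is at least $C-O(1/L)$. Their proof runs a threshold test on every codeword. It bounds false detections by a martingale argument taken from~\cite{PPV11}, the mean delay by optional stopping, and missed deadlines by a Chernoff bound. It then combines these into a finite-length bound \cite[Th.~1]{KSL} and extracts the asymptotics. Later analyses of threshold decoding with a deadline also use the martingale bound; see \cite[Th.~3]{YKE} and \cite[Prop.~6]{Ostman}.

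In this letter, we show that the theorem needs no sequential analysis. A long block code of rate just below $C$ leaves almost all of the error budget unused. The receiver can spend that budget by giving up at its first attempt with a small fixed probability. This saves a fixed fraction of the mean delay, and the ATR rises above $C$. The whole proof consists of Lemma~1 and Theorem~1.

The device of giving up is not ours. It was used in \cite[Th.~1]{PPV11}, with a stop at time zero, to reach $C/(1-\epsilon)$ under an average-length constraint. Yavas \textit{et al.}~\cite{YKE} used it with finitely many decoding times on the Gaussian channel, and Yang \textit{et al.}~\cite{YYKW} studied when it improves finite-length bounds. We only move the stop from time $0$ to time $d$. Our contribution is the observation, which we have not seen elsewhere, that this proves and strengthens the theorem of~\cite{KSL}.

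We then treat finite lengths, in a part that the main proof does not use. Theorem~2 corrects \cite[Th.~1]{KSL}, which fails as stated. It also gives a second short proof of the $O(1/L)$ bound, in which the receiver never gives up early and only first moments are used.

Logarithms are natural, $x^n=(x_1,\ldots,x_n)$, and $P_X(x^n)$ stands for $\prod_t P_X(x_t)$, with the same convention for other distributions.

\section{Problem Statement}
We use the model of~\cite{KSL}.

\textit{Channel:} The DMC $P_{Y|X}$ has finite alphabets and capacity $C>0$. (The hypothesis $e^{-CL/2}<\epsilon<1$ in~\cite{KSL} also forces $C>0$.) Fix a capacity-achieving input distribution $P_X$ with output distribution $P_Y$, and discard the letters of probability zero. The information density and its largest single-letter value are
\[
i(x^n;y^n)=\log\frac{P_{Y|X}(y^n|x^n)}{P_Y(y^n)},\qquad a_0=\max_{x,y} i(x;y).
\]
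If the pairs $(X_t,Y_t)$ are i.i.d.\ with law $P_{XY}=P_XP_{Y|X}$, then $S_n=i(X^n;Y^n)$ is a sum of $n$ bounded i.i.d.\ variables of mean $C$. We put $S_0=0$.

\textit{$(l,d)$ VLF code:} Let $l,d\ge1$ be integers and $L=dl$. The message $W$ is uniform on $\{1,\ldots,M\}$. Both terminals know a random variable $U$, independent of $W$, and the codeword is a function of $(U,W)$. At attempt $k$, the receiver decides from $(U,Y^{dk})$ whether to stop. It stops at some attempt $\tau^*\in\{1,\ldots,l\}$ and outputs an estimate $\widehat W$, which is a function of $(U,Y^{d\tau^*})$.

\textit{Optimization problem:} For $0<\epsilon<1$, define
\[
\T=\sup\frac{\log M}{d\,\E[\tau^*]},\qquad \gap=C-\T,
\]
where the supremum is over $(l,d)$ VLF codes with $\Prob[\widehat W\ne W]\le\epsilon$. Taking $M=1$ shows that $\T\ge0$. The statement $\gap=O(1/l)$ of \cite[Th.~2]{KSL} is defined there to be one-sided: for a fixed channel, $d$, and $\epsilon$, there is a constant $c$ with $\gap\le c/l$ for all large $l$.

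\section{Achievability Analysis}
Fix $0<p<1$ and $R>0$, and let $M=\lceil e^{RL}\rceil$.

\textit{Codebook:} $U$ consists of $M$ codewords of length $L$, all of whose letters are i.i.d.\ $P_X$, and an independent coin with heads probability $p$.

\textit{Encoder:} The transmitter sends codeword $W$ until it is stopped.

\textit{Decoder:} On heads, the receiver stops at attempt $1$ and outputs message $1$. On tails, it waits until attempt $l$ and outputs a message whose codeword $x^L$ maximizes $i(x^L;Y^L)$.

\smallskip
\textit{Lemma 1:} This code has $d\,\E[\tau^*]=pd+(1-p)L$ and
\begin{equation}\label{eq.err}
\Prob[\widehat W\ne W]\le p+\E\big[\min\{1,e^{RL-S_L}\}\big].
\end{equation}

\textit{Proof:} The mean delay is immediate, and heads contributes at most $p$ to the error. Condition on tails, on $W$, on the transmitted codeword $X^L$, and on the output $Y^L$. Any other codeword $\bar X^L$ is still i.i.d.\ $P_X$, so the conditional mean of $e^{i(\bar X^L;Y^L)}$ is
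\[
\sum_{x^L}P_X(x^L)\frac{P_{Y|X}(Y^L|x^L)}{P_Y(Y^L)}=1.
\]
By Markov's inequality, $i(\bar X^L;Y^L)\ge S_L$ has conditional probability at most $e^{-S_L}$. There are $M-1<e^{RL}$ other codewords, so the union bound gives \eqref{eq.err}.\hfill$\blacksquare$

The last term of \eqref{eq.err} is a standard weakening of the random-coding union bound~\cite{PPV10}.

\smallskip
\textit{Theorem 1:} For any DMC with $C>0$, any fixed $d\ge1$, and any fixed $0<\epsilon<1$,
\begin{equation}\label{eq.main}
\liminf_{l\to\infty}\T\ge\frac{C}{1-\epsilon}.
\end{equation}
Hence there is an $l_0$ such that $\gap<0$ for all $l\ge l_0$. In particular, $\gap\le Cl_0/l$ for every $l\ge1$, so $\gap=O(1/l)$.

\textit{Proof:} Take $p<\epsilon$ and $R<C$. By the law of large numbers, $RL-S_L\to-\infty$ in probability. The right side of \eqref{eq.err} therefore tends to $p$, and it is below $\epsilon$ for all large $l$. For these $l$,
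\[
\T\ge\frac{RL}{pd+(1-p)L}\ \longrightarrow\ \frac{R}{1-p}.
\]
Letting $p\uparrow\epsilon$ and $R\uparrow C$ proves \eqref{eq.main}. Since $C/(1-\epsilon)>C$, the number $l_0$ exists. For $l<l_0$ we have $\gap\le C\le Cl_0/l$.\hfill$\blacksquare$

\smallskip
\noindent Remarks:
\begin{enumerate}
\item This completes the proof of \cite[Th.~2]{KSL}. By \eqref{eq.main}, that theorem has no two-sided version, because $|\gap|$ does not tend to zero.

\item A negative gap is possible without the coin, and indeed with a deterministic code. Since $C>0$, some output letter $b$ has $0<P_Y(b)<1$. Fix $k$ with $p=P_Y(b)^{dk}<\epsilon$, and fix $R$ with $(1-p)C<R<C$. For $l>k$, let the receiver give up at attempt $k$ exactly when its first $dk$ outputs all equal $b$.

Given the codebook, the probability of giving up is an average of $M$ i.i.d.\ variables in $[0,1]$ with mean $p$. It thus tends to $p$ in probability. The error probability of the block decoder, given the codebook, tends to $0$ in mean by the proof of Lemma~1. Hence both limits hold along some sequence of fixed codebooks. These codes have error at most $p+o(1)$ and ATR tending to $R/(1-p)>C$.
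\end{enumerate}

We now turn to finite lengths, for which we return to the threshold code of~\cite{PPV11,KSL}. The two estimates in the next proof are Wald's~\cite{Wald}, written out as finite sums. The simplification lies in part (b). Because $M$ is free, the threshold can be set so low that Markov's inequality alone controls the deadline. For real $\gamma$, let
\[
\beta(\gamma)=\Prob[S_{dk}<\gamma\text{ for all }1\le k\le l]\le\Prob[S_L<\gamma].
\]

\textit{Theorem 2:} Consider any DMC with $C>0$, any $l,d\ge1$, and any $0<\epsilon<1$.

(a) If $\gamma\ge0$ and $\beta(\gamma)\le\alpha<\epsilon$, then
\begin{equation}\label{eq.finite}
\T\ge\frac{\gamma+\log(\epsilon-\alpha)}{\min\{(\gamma+da_0)/C,\ L\}}.
\end{equation}

(b) With no further assumption,
\begin{equation}\label{eq.explicit}
\gap\le\frac{2\,(da_0+\log(2/\epsilon))}{\epsilon L}.
\end{equation}

\textit{Proof:} (a) Draw $M=\lceil(\epsilon-\alpha)e^\gamma\rceil$ codewords as before. The receiver stops at the first attempt at which some codeword has information density at least $\gamma$, and outputs such a message. If this never happens, it outputs message $1$ at attempt $l$. Let $X^L$ be the transmitted codeword and $Y^L$ the output that would result if all of it were sent.

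Let $N$ be the first $n\in\{d,2d,\ldots,L\}$ with $S_n\ge\gamma$, and let $N=L$ if there is none. Then $d\tau^*\le N\le L$ and $S_{N-d}\le\gamma$. The event $\{N\ge t\}$ depends only on the first $t-1$ pairs, so
\begin{equation}\label{eq.wald}
\begin{split}
C\,\E[N]&=\sum_{t=1}^{L}\E\big[i(X_t;Y_t)\mathbf 1\{N\ge t\}\big]\\
&=\E[S_N]\le\gamma+da_0 .
\end{split}
\end{equation}
Thus $d\,\E[\tau^*]$ is at most the denominator in \eqref{eq.finite}.

Let $F$ be the set of strings $(x^n,y^n)$, $n\in\{d,2d,\ldots,L\}$, whose information density is at least $\gamma$ at time $n$ and at no earlier attempt. No string in $F$ is a prefix of another, so $\sum_FP_{XY}(x^n,y^n)\le1$. A wrong codeword is independent of $Y^L$. It therefore reaches the threshold at some attempt with probability
\[
\sum_F P_X(x^n)P_Y(y^n)\le e^{-\gamma}\sum_F P_{XY}(x^n,y^n)\le e^{-\gamma}.
\]
The error probability is then at most $\beta(\gamma)+(M-1)e^{-\gamma}\le\epsilon$. Since $\log M\ge\max\{0,\gamma+\log(\epsilon-\alpha)\}$, \eqref{eq.finite} follows.

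(b) Put $\gamma=\epsilon CL/2-da_0$. If $\gamma<0$, the right side of \eqref{eq.explicit} exceeds $C$, and there is nothing to prove. Otherwise, \eqref{eq.wald} gives
\[
\beta(\gamma)\le\Prob[N=L]\le\E[N]/L\le\epsilon/2 .
\]
With $\alpha=\epsilon/2$, the denominator in \eqref{eq.finite} is $\epsilon L/2$, and \eqref{eq.finite} becomes \eqref{eq.explicit}.\hfill$\blacksquare$

\smallskip
\noindent Remarks:
\begin{enumerate}\setcounter{enumi}{2}
\item Part (a) also recovers the constant obtained in~\cite{KSL}. Fix $d$, $\epsilon$, and $0<c_0<1$, and take $\gamma=c_0CL$ and $\alpha=\epsilon/2$. The law of large numbers gives $\beta(\gamma)\to0$. So, for all large $l$,
\[
\gap\le\frac{da_0+\log(2/\epsilon)}{c_0L}.
\]

\item The claim of \cite[Th.~1]{KSL} is that \eqref{eq.finite} holds for every DMC whenever $e^{-CL/2}<\alpha<\epsilon$ and
\begin{equation}\label{eq.kim}
\gamma=CL-\sqrt{2CL\log(1/\alpha)}.
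\end{equation}
It rests on the estimate $\Prob[S_L<(1-\delta)CL]\le e^{-\delta^2CL/2}$. This is the Chernoff bound for summands in $[0,1]$, and information densities need not lie in that interval. Section~\ref{sec.ill} shows that the claim itself is false in general.

By Theorem~2(a), the claim is true whenever $\beta(\gamma)\le\alpha$. By Theorem~1, it is also true for all $l\ge l_0$, because \eqref{eq.kim} gives $0<\gamma<CL$, and the right side of \eqref{eq.finite} is then less than $C$.
\end{enumerate}

\section{Illustrative Results}\label{sec.ill}
We first give the counterexample to \cite[Th.~1]{KSL}. Take the erasure channel with $2^{40}$ inputs and erasure probability $1/2$, so that $C=20\log2$ and $a_0=2C$. Let $l=d=1$, $\epsilon=0.2$, and $\alpha=0.1$, which satisfy $e^{-CL/2}=2^{-10}<\alpha<\epsilon$. Then \eqref{eq.kim} gives $\gamma>5.8$, and the denominator in \eqref{eq.finite} is $1$. The claimed lower bound thus exceeds $5.8-\log10>3$. However, after an erasure the receiver knows nothing about $W$. Every code with $M\ge2$ therefore errs with probability at least $1/4>\epsilon$, and $\mathcal T_f^*(1,1,0.2)=0$.

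Next, take the example of~\cite{KSL}: the binary symmetric channel with crossover probability $0.11$ and $\epsilon=10^{-3}$. We set $d=1$. Here $C\approx0.34663$, $a_0=\log1.78$, and $i(X;Y)$ takes two values that differ by $w=\log(89/11)$. Hoeffding's bounds~\cite{Hoeffding} state that, for $\rho,t>0$,
\begin{align*}
\E\big[e^{-\rho(S_L-CL)}\big]&\le e^{\rho^2w^2L/8},\\
\Prob[S_L\le CL-t]&\le e^{-2t^2/(w^2L)}.
\end{align*}

For the code of Lemma~1, choose $p=9\cdot10^{-4}$ and $R=C-3\cdot10^{-4}$. Using $\min\{1,u\}\le u^\rho$ with $\rho=4(C-R)/w^2<1$, the last term of \eqref{eq.err} is at most $e^{-2L(C-R)^2/w^2}$. For $L\ge2.3\cdot10^8$ this is below $10^{-4}$, and $RL/(p+(1-p)L)>C$. So $l_0=2.3\cdot10^8$ suffices.

At moderate lengths, Theorem~2(a) is the more useful bound. For $L=1000$ and $\gamma=217$, the tail bound gives $\beta(\gamma)<5\cdot10^{-4}$. With $\alpha=5\cdot10^{-4}$, \eqref{eq.finite} yields an ATR above $0.96\,C$.

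\section{Conclusions}
On a DMC with positive capacity, with the decoding period and the error probability fixed, the $O(1/L)$ bound of Kim \textit{et al.} follows from a block code and one coin toss. The same argument shows that the maximum ATR eventually exceeds capacity. A first-moment analysis of the threshold code gives an explicit bound at every length and a corrected form of their finite-length theorem.

\end{document}
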